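# SHARP CONDITIONS ON THE WEIGHTS FOR KERNEL ESTIMATION OF THE SPARSITY FUNCTION UNDER IMPORTANCE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sparsity function is the reciprocal of a density at a quantile. Nakayama (2011) proved a central limit theorem (CLT) for its importance-sampling kernel estimator when the weights have more than two moments and the bandwidth lies between $n^{-1/4}$ and $n^{-1/5}$. We determine what is actually required of the weights. We assume a density that is positive and twice continuously differentiable near the quantile, and a kernel satisfying moment and decay conditions. Conditionally on outputs near the quantile, the weights must be regular, with either finite variance or a power tail of index $\alpha\in(1,2)$. For bandwidths $h\to0$ with $nh\to\infty$ and bounded scaled bias, we give one condition on the unconditional tail of the weights under which the estimator has a normal or stable limit. The condition is also necessary when the density has nonzero slope at the quantile. With finite conditional variance and $h=n^{-1/5}$, it asks that the tail be $o(t^{-5/3})$. We also find the best convergence exponent attainable by any estimator under power-tail bounds, and we treat finite-difference and quantile-smoothing estimators.

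## 1 INTRODUCTION

Let $F$ be a distribution function with density $f$, and let $\xi=F^{-1}(p)$ for a fixed $0<p<1$. The *sparsity function* $\lambda_p=1/f(\xi)$ enters the asymptotic variance of the usual estimators of $\xi$. Without importance sampling (IS), its estimation is classical. Bloch and Gastwirth (1968) use spacings of order statistics, and need only $nh\to\infty$ as a lower bound on the bandwidth $h$. Falk (1986) smooths the empirical quantile function, and Jones (1992) compares this with evaluating a kernel density estimator at the sample quantile. Kato (2012) proves a CLT for the latter method in quantile regression. Jacobsen and Neumeyer (2026) study local polynomial estimators.

Less is known under IS. Glynn (1996) develops IS quantile estimators, and Chu and Nakayama (2012) prove consistency of a finite-difference estimator of $\lambda_p$. Liu and Yang (2012) analyze a bootstrap variance estimator, while sectioning (Nakayama 2014) avoids estimating $\lambda_p$. The closest result to ours is Theorem 5 of Nakayama (2011), a CLT for the IS kernel density estimator evaluated at the IS quantile. The limit theorems in these papers need more than two moments of the relevant weights. A second moment is in fact necessary for a root-$n$ limit of the weighted empirical process (Pournaderi 2026). But concentrating the sampling distribution near $\xi$, which is how IS helps a kernel estimator, can destroy that moment.

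We show that the sparsity estimator needs less. Under a local assumption on the weights (A3 below), its error splits into a bias and two asymptotically independent terms. One is the normal or stable fluctuation of the kernel window. The other comes from the quantile estimator and is governed by the unconditional tail of the weights. For a smooth density with $f'(\xi)\ne0$, this gives a necessary and sufficient condition for the limit theorem (Theorem 3). In the nondegenerate case, Theorem 3 contains Nakayama's CLT. It also drops his Fourier conditions, replaces $nh^4\to\infty$ by $nh\to\infty$, and admits the optimal bandwidth. Theorem 4 shows that the resulting threshold on the weights binds every estimator. We know of no earlier limit theory for these sparsity estimators with weights of infinite variance.

The difficulty is that the quantile estimator may converge arbitrarily slowly, so its error can far exceed $h$. We therefore do not compare the estimator with its value at $\xi$. Instead, we restart the sample at a slightly lower quantile, and we bound how much the location of the quantile can distort a sum over the sample. The ingredients are classical: the Markov property of empirical processes, conditioning on the level-crossing point as in renewal theory, and Esseen's concentration inequality.

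Section 2 gives the setting and recalls Nakayama's theorem. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 BACKGROUND

### 2.1 Importance Sampling and the Estimators

We observe i.i.d. copies $(X_j,L_j)$, $j\le n$, of an output $X$ and a weight $L\ge0$ satisfying

$$E[L\,I(X\in B)]=\int_B f(x)\,dx\quad\text{for all Borel sets }B. \tag{1}$$

Here $P$ and $E$ refer to the sampling distribution. Nakayama (2011) takes $L=f(X)/g(X)$, where $g$ is the sampling density. We also allow $L$ to depend on simulation inputs that $X$ does not determine.

Glynn's two estimators of $F$ are

$$\hat F_{n,1}(y)=\frac1n\sum_j L_jI(X_j\le y),\qquad \hat F_{n,2}(y)=1-\frac1n\sum_jL_jI(X_j>y).$$

Let $\hat F_n$ be either one. Put $Y=L\,I(X\le\xi)$ for the first and $Y=L\,I(X>\xi)$ for the second. Define $\hat\xi(q)=\inf\{y:\hat F_n(y)\ge q\}$ and $\hat\xi=\hat\xi(p)$. For a kernel $k$ and a deterministic bandwidth $h=h_n\to0$, let $k_h(u)=k(u/h)/h$ and

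$$H_n=\frac1n\sum_{j=1}^nL_j\,k_h(\hat\xi-X_j). \tag{2}$$

The plug-in estimator of $\lambda_p$ is $1/H_n$. We write $\Rightarrow$ for convergence in distribution, and use two standard assumptions.

**Assumption A1** The kernel is bounded and integrable, $\int k=1$, and $uk(u)\to0$ as $|u|\to\infty$.

**Assumption A2** $\int uk(u)\,du=0$ and $\int u^2|k(u)|\,du<\infty$.

Set $\rho_k=\int k^2$, $\eta_k=\int u^2k(u)\,du$, and $\kappa(T)=\sup_{|u|\ge T}|k(u)|$.

### 2.2 The Earlier CLT

Theorem 5 of Nakayama (2011) gives

$$(nh)^{1/2}\big(H_n-f(\xi)\big)\Rightarrow N\big(0,L(\xi)f(\xi)\rho_k\big) \tag{3}$$

and the corresponding CLT for $1/H_n$, under the following hypotheses.

- A1 and A2 hold, and $k$ is symmetric and continuous.
- $f(\xi)>0$, $f$ is twice continuously differentiable near $\xi$, and $L=L(X)$ is continuous at $\xi$.
- The Fourier transforms of $f$ and $k$ are integrable against $|t|\,dt$.
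- $E[L^{2+\delta}]<\infty$ for some $\delta>0$.
- $nh^4\to\infty$ and $nh^5\to0$.

The Fourier condition excludes the uniform and Epanechnikov kernels.

### 2.3 The Local Assumption

**Assumption A3** The density $f$ is continuous and positive at $\xi$. Near $\xi$, the output $X$ has a bounded density $g$ under $P$. With $G_x(dl)=g(x)P(L\in dl\mid X=x)$, one of the following holds for some $0<v<\infty$.

- *Case $\alpha=2$:* $\int l^2G_x(dl)\to v$ as $x\to\xi$, and $\int_{l>t}l^2G_x(dl)\to0$ as $(x,t)\to(\xi,\infty)$.
- *Case $1<\alpha<2$:* $t^\alpha G_x((t,\infty))\to v$ as $(x,t)\to(\xi,\infty)$.

A3 says nothing about weights attached to outputs away from $\xi$. If $f$ and $L=L(X)$ are continuous and positive at $\xi$, it holds with $\alpha=2$ and $v=L(\xi)f(\xi)$.

Throughout, let

$$s=1-1/\alpha,\qquad a_n=(nh)^s,\qquad \omega(z)=\min(|z|,z^2).$$

Let $\Psi(z)=-vz^2/2$ if $\alpha=2$, and $\Psi(z)=izv\int_0^\infty(e^{izt}-1)t^{-\alpha}dt$ otherwise. Define a random variable $S_k$ by

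$$E[e^{izS_k}]=\exp\int\Psi(zk(u))\,du. \tag{4}$$

It is $N(0,v\rho_k)$ if $\alpha=2$, and $\alpha$-stable with mean zero otherwise.

## 3 IS KERNEL ESTIMATORS OF THE SPARSITY FUNCTION

### 3.1 Consistency

**Theorem 1** Suppose A1 and A3 hold. If $nh\to\infty$, then $H_n\Rightarrow f(\xi)$ and $1/H_n\Rightarrow\lambda_p$. Conversely, suppose $\liminf nh<\infty$ and $k$ does not vanish almost everywhere on either half-line. Then $H_n$ is not consistent, and $(nh)^{1/2}(H_n-f(\xi))$ has no nondegenerate normal limit.

### 3.2 Limit Laws

We first center the estimator at the smoothed density evaluated at $\hat\xi$. Define

$$Z_n=a_n\big(H_n-(k_h*f)(\hat\xi)\big),\qquad U_n=a_n\big(\hat F_n(\xi)-p\big).$$

**Theorem 2** Suppose A1 and A3 hold and $nh\to\infty$. Suppose also that either $E[L^2]<\infty$ or

$$a_nh^{-1}\kappa(\epsilon/h)\to0\quad\text{for every }\epsilon>0. \tag{5}$$

Then $Z_n\Rightarrow S_k$. Moreover, for all real $z,z'$,

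$$E[e^{izZ_n+iz'U_n}]-E[e^{izS_k}]\,E[e^{iz'U_n}]\to0. \tag{6}$$

Condition (5) holds for every compactly supported kernel. For such kernels, no moment of $L$ beyond the first is needed, and $U_n$ need not be tight. To center at $f(\xi)$ we must control the bias.

**Assumption A4** The density $f$ is twice continuously differentiable near $\xi$. Either $|u|^3k(u)\to0$ as $|u|\to\infty$, or $f$ is bounded and $E[L^2]<\infty$.

Our main result is the following.

**Theorem 3** Suppose A1–A4 hold, $nh\to\infty$, and $a_nh^2\to\gamma\in[0,\infty)$. Let $\beta=\gamma f''(\xi)\eta_k/2$. Then (6) holds, and

$$a_n\big(H_n-f(\xi)\big)=\beta+Z_n-\Big(\frac{f'(\xi)}{f(\xi)}+o_P(1)\Big)U_n+o_P(1). \tag{7}$$

The two limits

$$a_n\big(H_n-f(\xi)\big)\Rightarrow\beta+S_k,\qquad a_n\Big(\frac1{H_n}-\lambda_p\Big)\Rightarrow-\frac{\beta+S_k}{f^2(\xi)} \tag{8}$$

are equivalent. They hold if

$$\Lambda_n\equiv nE[\omega(a_nY/n)]\to0. \tag{9}$$

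If $f'(\xi)\neq0$, they hold only if (9) does.

For $\alpha=2$, condition (9) reads $E[\min((nh)^{1/2}Y,\,hY^2)]\to0$, which holds whenever $E[Y^2]<\infty$. Nakayama's Fourier condition makes $f$ bounded, so Theorem 3 contains (3) when $L(\xi)>0$.

For every $\alpha$ and large $n$, we have $\Lambda_n\le a_nE[Y\min(1,Y/\sqrt n)]$. Hence, however heavy the tail of $Y$, condition (9) holds if $nh\to\infty$ slowly enough.

### 3.3 Optimal Bandwidth and Rate

**Corollary 1** Suppose A1–A4 hold and $f'(\xi)\ne0$. Let $h=cn^{-\theta}$ with $c>0$ and $s/(2+s)\le\theta<1$. Then (8) holds if and only if

$$P(Y>t)=o(t^{-r_\theta})\quad\text{as }t\to\infty,\qquad\text{where } r_\theta=\frac1{1-s(1-\theta)}.$$

Bias and fluctuation balance at $\theta=s/(2+s)$, where $r_\theta=(3\alpha-1)/(\alpha+1)$. For $\alpha=2$ this gives $\theta=1/5$ and $r_\theta=5/3$.

**Example 1** Let $f$ be the $N(0,1)$ density and $g$ the $N(0,\sigma^2)$ density, with $\sigma^2<1$. Take $p\ne1/2$ and the Gaussian kernel. The normal tail formula shows that $P(Y>t)$ has exact order $t^{-1/(1-\sigma^2)}(\log t)^{-1/2}$. Thus $E[L^2]<\infty$ only when $\sigma^2>1/2$. For $h=n^{-1/5}$, the CLT (8) holds exactly when $\sigma^2\ge2/5$.

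Changing the estimator cannot remove this threshold. For $1<r\le\alpha\le2$ with $r<2$, let $\mathcal M(\alpha,r)$ be the class of laws of $(X,L)$ that satisfy (1) and A3 with index $\alpha$, have $f$ twice continuously differentiable near $\xi$, and have $P(L>t)=O(t^{-r})$. Put

$$\nu=\min\Big\{\frac{2(\alpha-1)}{3\alpha-1},\ 1-\frac1r\Big\}.$$

**Theorem 4**

(a) Suppose $k$ satisfies A1, A2 and $|u|^3k(u)\to0$, and let $h=n^{-s/(2+s)}$. Then $1/H_n-\lambda_p=O_P(n^{-\nu})$ for every law in $\mathcal M(\alpha,r)$.

(b) For any sequence of estimators $\lambda_n^\circ$ based on $(X_j,L_j)_{j\le n}$, some law in $\mathcal M(\alpha,r)$ satisfies

$$\limsup_n P\big(|\lambda_n^\circ-\lambda_p|\ge n^{-\nu}(\log n)^{-3}\big)\ge1/4.$$

If $\nu=1-1/r$, the logarithmic factor can be replaced by a positive constant. If also $\alpha=2$, the law can be chosen with $L$ a function of $X$.

In particular, when $r<5/3$, no estimator attains the rate $n^{-2/5}$ throughout $\mathcal M(2,r)$, although the weights near $\xi$ are well behaved.

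### 3.4 Smoothing the Quantile Function

Nakayama (2011) notes that Falk's proof does not extend to IS, and leaves estimators of Falk's type for future work. Let $k$ be right-continuous and of bounded variation, vanish outside $[-1,1]$, and integrate to one. Define

$$\tilde\lambda_n=\frac1h\int\hat\xi(p-hu)\,dk(u).$$

The uniform kernel gives the finite difference $[\hat\xi(p+h)-\hat\xi(p-h)]/(2h)$ of Chu and Nakayama (2012). Their consistency result requires $nh^2$ to have a positive or infinite limit. Write $\lambda(q)=1/f(F^{-1}(q))$.

**Theorem 5** For such a kernel, suppose A3 holds and $nh\to\infty$. Then $\tilde\lambda_n\Rightarrow\lambda_p$. Suppose further that A2 holds, $f$ is twice continuously differentiable near $\xi$, and $a_nh^2\to\gamma\in[0,\infty)$. Then (9) implies

$$a_n(\tilde\lambda_n-\lambda_p)\Rightarrow\tfrac12\gamma\lambda''(p)\eta_k-f(\xi)^{-1-1/\alpha}S_k. \tag{10}$$

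If $f'(\xi)\ne0$, then (9) is also necessary for (10).

## 4 PROOFS

We treat $\hat F_n=\hat F_{n,1}$. Replacing $X$ by $-X$, $p$ by $1-p$, and $k(u)$ by $k(-u)$ turns the second estimator into the first, with "$>q$" in place of "$\ge q$" in the definition of $\hat\xi(q)$. The arguments apply to either definition. The letters $c,C$ denote positive constants that may change from line to line. Put $\Delta=\hat F_n-F$.

### 4.1 Preliminaries

Let $J=(\xi-\delta,\xi+\delta]$ and $J_0=[\xi-\delta/2,\xi+\delta/2]$. For small $\delta$ there are $l_0,z_0>0$ such that, for almost every $x\in J$,

$$c\le f(x)\le C,\qquad g(x)\le C,\qquad G_x([l_0,\infty))\ge c, \tag{11}$$

$$\int\omega(zl)\,G_x(dl)\le C|z|^\alpha\ \ (z\in\mathbb R),\qquad\int(1-\cos zl)\,G_x(dl)\ge c|z|^\alpha\ \ (|z|\le z_0). \tag{12}$$

For $\alpha=2$, the second moments of $G_x$ are bounded, which gives the upper bound in (12). The inequality

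$$f(x)=\int l\,G_x(dl)\le l_0g(x)+C\,G_x([l_0,\infty))^{1/2}$$

gives (11) for small $l_0$. Then $G_x([l_0,M])\ge c$ for some $M$, and the lower bound in (12) follows with $z_0=1/M$.

For $\alpha<2$, A3 gives $G_x((t,\infty))\le Ct^{-\alpha}$ for all $t>0$, and $G_x((t/2,t])\ge ct^{-\alpha}$ for large $t$. Integration by parts gives the upper bound in (12), and taking $t=1/|z|$ gives the lower bound.

For each $z$, as $(x,m)\to(\xi,\infty)$,

$$m\int\big(e^{izlm^{-1/\alpha}}-1-izlm^{-1/\alpha}\big)G_x(dl)\to\Psi(z). \tag{13}$$

For $\alpha=2$ this follows from Taylor's formula and the uniform integrability in A3. For $\alpha<2$, the left side equals $iz\int_0^\infty(e^{izt}-1)\,mG_x((tm^{1/\alpha},\infty))\,dt$, and dominated convergence applies.

We use two elementary inequalities. For $N$ i.i.d. variables $\zeta_j$,

$$P\Big(\Big|\sum_j(\zeta_j-E\zeta_j)\Big|>1\Big)\le CN\,E[\omega(\zeta_1)]. \tag{14}$$

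For $N$ i.i.d. pairs $(X_j,L_j)$ with any law having $L\ge0$ and $E[L]<\infty$, and for $\zeta_j(y)=L_jI(y_0<X_j\le y)$,

$$P\Big(\sup_{y\le y_1}\Big|\sum_j(\zeta_j(y)-E\zeta_j(y))\Big|>t\Big)\le CN\,E[\omega(L/t)I(y_0<X\le y_1)]. \tag{15}$$

To prove them, split at $|\zeta_j|=1$, respectively at $L_j=t$. Apply Markov's inequality to the large parts and Chebyshev's inequality to the small parts. In (15), the second moment of the supremum of the small parts is bounded by symmetrizing (van der Vaart and Wellner 1996, Section 2.3) and applying Doob's inequality in the order of the $X_j$.

We also use the *restart property*. Let $\tau=\hat\xi(q)$, and reveal the pairs with $X_j\le\tau$, together with their indices. Given these data, on $\{\tau\in J_0\}$, the other pairs are i.i.d. with the law of $(X,L)$ given $X>\tau$. Indeed, the event that a given index set is revealed has two parts. The first depends only on the pairs in that set, which also determine $\tau$. The second is that $X_j>\tau$ for all other $j$. By (11), $P(X>y)\ge c$ for $y\in J_0$.

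**Lemma 1** We have $\sup_{y\in J}|\Delta(y)-\Delta(\xi-\delta)|=O_P(n^{-s})$. If $p_n\to p$ is deterministic, then $\hat\xi(p_n)\Rightarrow\xi$ and

$$F(\hat\xi(p_n))=p_n-\Delta(\xi-\delta)+O_P(n^{-s}).$$

*Proof.* The first claim follows from (12) and (15), with $t$ a large multiple of $n^{1/\alpha}$. Consistency follows from the law of large numbers at $\xi\pm\epsilon$. For the last claim, apply the first to the inequalities $F(y)+\Delta(y-)\le p_n\le F(y)+\Delta(y)$, which hold at $y=\hat\xi(p_n)$. ∎

### 4.2 Sums Evaluated at the Estimated Quantile

Let $D=J$. When $E[L^2]<\infty$, which forces $\alpha=2$, we also allow $D=\mathbb R$.

**Lemma 2** Let $p_n\to p$ be deterministic, let $\tau=\hat\xi(p_n)$, and let $j_*$ index the observation located at $\tau$. Then $L_{j_*}=O_P(1)$.

Moreover, for each $\epsilon>0$ there are $C_\epsilon$ and $n_\epsilon$ with the following property. Let $\phi(y,x,l)$ be measurable and vanish for $x\notin D$, and put $\mu(y)=E[\phi(y,X,L)]$. Then, for $n\ge n_\epsilon$,

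$$P\Big(\Big|\sum_{j\ne j_*}\phi(\tau,X_j,L_j)-n\mu(\tau)\Big|>1\Big)\le\epsilon+C_\epsilon\,\Omega,\qquad \Omega=n\sup_{y\in J_0}E[\omega(\phi(y,X,L))]. \tag{16}$$

*Proof.* Ties in $J$ have probability zero, so $j_*$ is well defined when $\tau\in J$. Let $\mathcal G$ be generated by the indicators $I(X_j\in D)$ and the pairs with $X_j\notin D$. Put $\pi=P(X\in D)$ and $N=\#\{j:X_j\in D\}$. Let $d_n=\Delta(\xi-\delta)$ if $D=J$, and $d_n=0$ if $D=\mathbb R$. The set

$$\mathcal W=\{y\in J_0:|F(y)-p_n+d_n|\le Kn^{-s}\}$$

is $\mathcal G$-measurable and has length at most $CKn^{-s}$. By Lemma 1 and Chebyshev's inequality, we can choose $K$ so that, for large $n$,

$$\tau\in\mathcal W\quad\text{and}\quad|N-1-n\pi|\le K\sqrt n$$

with probability at least $1-\epsilon$. Condition on $\mathcal G$ and assume the second inequality. Relabel the $N$ pairs with $X_j\in D$ as $1,\dots,N$. They are i.i.d. with the law of $(X,L)$ given $X\in D$.

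Let $V$ be the total weight to the left of $D$. If the $N$th pair equals $(y,l)$, it is the crossing point exactly on the event

$$\mathcal C(y,l)=\Big\{np_n-l\le V+\sum_{j<N}L_jI(X_j\le y)<np_n\Big\}.$$

Split $\{1,\dots,N-1\}$ into halves $A_1,A_2$, and put

$$R_b(y)=\sum_{j\in A_b}\phi(y,X_j,L_j)-\frac{|A_b|}{N-1}\,n\mu(y),\qquad b=1,2.$$

By exchangeability, the conditional probability that $\tau\in\mathcal W$ and the event in (16) occurs equals

$$\frac N\pi\int_{\mathcal W}\int P\big(|R_1(y)+R_2(y)|>1,\ \mathcal C(y,l)\mid\mathcal G\big)\,G_y(dl)\,dy. \tag{17}$$

We first show that either half makes $\mathcal C(y,l)$ unlikely, whatever the other half is. Fix $y\in J_0$. Let $\zeta,\zeta'$ be independent copies of $L\,I(X\le y)$ given $X\in D$, with characteristic function $\varphi$. Outputs in $(\xi+\delta/2,\xi+\delta]$ give $P(\zeta'=0)\ge c$. Integrating (12) over $(\xi-\delta,\xi-\delta/2]$ therefore gives

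$$1-|\varphi(z)|^2\ge P(\zeta'=0)\,E[1-\cos z\zeta]\ge c|z|^\alpha,\qquad|z|\le z_0.$$

Esseen's inequality (Petrov 1995, Chapter 1) states that a variable with characteristic function $\chi$ lies in any given interval of length $1/z_0$ with probability at most $Cz_0^{-1}\int_{-z_0}^{z_0}|\chi|$. Apply it with $\chi=\varphi^{|A_2|}$, and cover an interval of length $l$ by intervals of length $1/z_0$. This yields

$$P\big(\mathcal C(y,l)\mid\mathcal G,\ (X_j,L_j)_{j\in A_1}\big)\le C(1+l)\,n^{-1/\alpha}. \tag{18}$$

The same bound holds with the halves exchanged.

Next, splitting at $|\phi|=1$ gives $\sqrt n\,|\mu(y)|\le\Omega+\sqrt\Omega$. Hence

$$|E[R_b(y)\mid\mathcal G]|\le K\sqrt n\,|\mu(y)|/\pi\le1/4$$

if $\Omega$ is below a constant depending on $K$. Otherwise (16) is trivial for large $C_\epsilon$. By (14), we then have $P(|R_b(y)|>1/2\mid\mathcal G)\le C\Omega$.

Since $R_b$ depends only on the half $A_b$, (18) bounds the integrand in (17) by $C\Omega(1+l)n^{-1/\alpha}$. Also $\int(1+l)G_y(dl)=g(y)+f(y)\le C$. Therefore (17) is at most

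$$C\,n\cdot Kn^{-s}\cdot n^{-1/\alpha}\,\Omega=CK\Omega,$$

which proves (16).

Finally, use the same formula with the event $\{l>M\}$, where $M\ge1$. By (12) and (18),

$$P(L_{j_*}>M)\le\epsilon+CK\operatorname*{ess\,sup}_{y\in J_0}\int_{l>M}(1+l)G_y(dl)\le\epsilon+CKM^{1-\alpha}.\qquad∎$$

In particular, for each deterministic sequence $p_n\to p$,

$$\hat F_n(\hat\xi(p_n))=p_n+O_P(1/n). \tag{19}$$

### 4.3 The Sample Near the Estimated Quantile

Define $W_n(u)=(a_n/h)[\Delta(\hat\xi+hu)-\Delta(\hat\xi)]$. For a bounded integrable function $k$, not necessarily normalized, write $Z_n(k)$ for the statistic $Z_n$ formed with $k$. It is linear in $k$. If $k$ is right-continuous, compactly supported and of bounded variation, then

$$Z_n(k)=\int W_n(-u)\,dk(u). \tag{20}$$

This holds because $k((y-x)/h)=\int I(x\le y-hu)\,dk(u)$ and $dk$ has total mass zero.

**Lemma 3** Suppose $nh\to\infty$.

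(i) For each $T$, $\sup_{|u|\le T}|W_n(u)|=O_P(1)$.

(ii) If random variables $u_n$ converge in probability to a constant $u$, then $W_n(u_n)-W_n(u)\Rightarrow0$.

(iii) The relation (6) holds for $Z_n(k)$ whenever $k$ is a right-continuous step function with compact support.

*Proof.* Choose $T$ so that $(-T,T)$ contains the point $u$ in (ii) and the support in (iii). Let $\tau=\hat\xi(p-(T+1)f(\xi)h)$, and apply the restart property at $\tau$. By Lemma 1, $\tau\Rightarrow\xi$, so we may work on $\{\tau\in J_0\}$.

Let $N'$ be the number of unrevealed pairs, and put $\vartheta_n=N'/(n\bar G(\tau))$, where $\bar G(y)=P(X>y)$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\vartheta_n=1+O_P(n^{-1/2})$. For $0\le t\le2T+2$, define

$$B_n(t)=(a_n/h)[\Delta(\tau+ht)-\Delta(\tau)],$$

and let $B_n^\circ(t)$ be $B_n(t)$ minus its conditional mean given the revealed data. That mean is

$$(\vartheta_n-1)(a_n/h)[F(\tau+ht)-F(\tau)]=O_P(a_nn^{-1/2})=o_P(1)$$

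uniformly in $t$, since $a_n\le(nh)^{1/2}$ for large $n$. Applying (15) conditionally, and then (12), gives

$$P\Big(\sup_{t_1\le t\le t_2}|B_n^\circ(t)-B_n^\circ(t_1)|>x\ \Big|\ \text{revealed data}\Big)\le C(t_2-t_1)x^{-\alpha}. \tag{21}$$

Thus $\sup_t|B_n(t)|=O_P(1)$. Together with (19), this implies that, uniformly in $t$,

$$\hat F_n(\tau+ht)=p+hf(\xi)(t-T-1)+o_P(h).$$

Hence $t_n=(\hat\xi-\tau)/h\Rightarrow T+1$. Since $W_n(u)=B_n(t_n+u)-B_n(t_n)$, claims (i) and (ii) follow from (21). So does the relation

$$W_n(u)=B_n^\circ(T+1+u)-B_n^\circ(T+1)+o_P(1)\quad\text{for each fixed }|u|<T.$$

Put $y_*=\tau+(T+1)h$, which is determined by the revealed data. By (20), $Z_n(k)$ equals, up to $o_P(1)$, the conditionally centered sum of the $N'$ i.i.d. variables

$$\zeta_j=(nh)^{-1/\alpha}L_j\,k((y_*-X_j)/h).$$

With $E'$ denoting conditional expectation, (13) gives

$$N'E'[e^{iz\zeta_j}-1-iz\zeta_j]\Rightarrow\int\Psi(zk(u))\,du.$$

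Also $N'(E'|\zeta_j|)^2\le Cnh^2(nh)^{-2/\alpha}\le Ch\to0$. Therefore the conditional characteristic function of the centered sum converges in probability to (4).

Finally, Lemma 1 gives $U_n=a_n\Delta(\xi-\delta)+O_P(h^s)$, and $\Delta(\xi-\delta)$ is determined by the revealed data. Taking expectations proves (6). ∎

### 4.4 Proof of Theorem 1

In this proof $j_*$ refers to $\hat\xi$, and $D=J$. When $\hat\xi\in J_0$, the observations outside $J$ contribute at most

$$h^{-1}\kappa(\delta/2h)\cdot\frac1n\sum_jL_j \tag{22}$$

in absolute value to $H_n$. This is $o_P(1)$ by A1.

*Sufficiency.* Apply Lemma 2 to constant multiples of $\phi=n^{-1}l\,k_h(y-x)I(x\in J)$. By (12), $\Omega\le C(nh)^{1-\alpha}\int|k|^\alpha\to0$. The term with index $j_*$ is $O_P(1/(nh))$. Finally, $n\mu(y)=\int_Jk_h(y-x)f(x)\,dx\to f(\xi)$ as $(y,h)\to(\xi,0)$, by dominated convergence.

For necessity, pass to a subsequence along which $nh\to m_*\in[0,\infty)$.

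*The case $m_*=0$.* Put $T_n=(nh)^{-1/2}$. Apply Lemma 2 to multiples of

$$I(|x-y|\le hT_n)\qquad\text{and}\qquad n^{-1}l\,|k_h(y-x)|\,I(|x-y|>hT_n,\ x\in J).$$

For these functions, $n\sup_{y\in J_0}\mu(y)$ is at most $CnhT_n$ and $C\int_{|u|>T_n}|k|$, respectively. Both bounds tend to zero, and $\omega(\phi)\le\phi$. So, with probability tending to one, no other observation lies within $hT_n$ of $\hat\xi$, and

$$H_n=k(0)L_{j_*}/(nh)+o_P(1).$$

It follows that $(nh)^{1/2}(H_n-f(\xi))$ is within $o_P(1)$ of a variable of constant sign. This excludes a nondegenerate normal limit.

If $k(0)=0$, then $H_n\Rightarrow0$. Otherwise, restart at $\tau=\hat\xi(p-l_0/n)$. If $\tau=\hat\xi$, then $L_{j_*}\ge l_0$. If $\tau<\hat\xi$, then by (11) the next observation has weight at least $l_0$ with conditional probability bounded away from zero, provided it lies in $J$. That proviso holds with probability tending to one, and such a weight makes it the crossing point. Hence $\liminf P(L_{j_*}\ge l_0)>0$, and $H_n$ is not tight.

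*The case $m_*>0$.* Either assertion to be excluded would imply that $H_n$ has a normal limit, possibly degenerate. Suppose it does, and choose $t$ so that the limit gives $(-t,t)$ probability greater than $1/2$.

Choose a bounded set $B\subset(-\infty,0)$ of positive measure on which $k$ has one sign and $|k|\ge b>0$. Restart at $\hat\xi$. Call an unrevealed pair *marked* if $(\hat\xi-X_j)/h\in B$ and $L_j\ge l_0$. The number $R$ of marked pairs is conditionally binomial$(N',q_n)$. By (11), on an event $\mathcal E_n$ that is determined by the revealed data and has probability tending to one, $N'\ge cn$ and $c_1\le N'q_n\le c_2$ for positive constants $c_1,c_2$.

Fix an integer $m$. Let $H_n'$ be $H_n$ with the terms of the first $m$ unrevealed indices deleted, keeping $\hat\xi$ fixed. Each deleted term has conditional absolute mean $O(1/n)$, so $H_n'-H_n\Rightarrow0$. Let $\mathcal N$ count the $m$-element sets of marked pairs whose deletion leaves a value in $(-t,t)$. Then

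$$\liminf_n E[\mathcal N;\mathcal E_n]=\liminf_n E\Big[\binom{N'}{m}q_n^m\,I(|H_n'|<t);\mathcal E_n\Big]\ge\frac{c_1^m}{2\,m!}.$$

Also $E[\mathcal N^2;\mathcal E_n]\le E[4^R;\mathcal E_n]\le e^{3c_2}$. If $\mathcal N>0$, then $|H_n|\ge ml_0b/(nh)-t$. The Cauchy–Schwarz inequality now gives

$$\liminf_n P\big(|H_n|\ge ml_0b/(2m_*)-t\big)\ge\frac{e^{-3c_2}c_1^{2m}}{4(m!)^2}.$$

For large $m$ this exceeds the corresponding normal tail, a contradiction. ∎

### 4.5 Proof of Theorem 2

Take $D=\mathbb R$ if $E[L^2]<\infty$, and $D=J$ otherwise. Write $k=k_0+k_1$, where $k_0$ is a step function as in Lemma 3(iii). For $x_0>0$, apply Lemma 2 with

$$\phi=x_0^{-1}(nh)^{-1/\alpha}\,l\,k_1((y-x)/h)\,I(x\in D).$$

By (12), outputs in $J$ contribute at most $Cx_0^{-\alpha}\int|k_1|^\alpha$ to $\Omega$. If $D=\mathbb R$, the remaining outputs contribute at most $x_0^{-2}h^{-1}\kappa(\delta/2h)^2E[L^2]\to0$ for large $n$. If $D=J$, their direct contribution to $Z_n(k_1)$, including the centering, is $o_P(1)$ by (5) and the bound (22). The term with index $j_*$ is $O_P((nh)^{-1/\alpha})$. Hence, for every $\epsilon>0$,

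$$\limsup_nP(|Z_n(k_1)|>2x_0)\le\epsilon+C_\epsilon C x_0^{-\alpha}\int|k_1|^\alpha.$$

Step functions are dense in $L^\alpha(\mathbb R)$, and (4) is continuous in $k$ in that space. Lemma 3(iii) therefore gives (6) for $k$. Taking $z'=0$ gives $Z_n\Rightarrow S_k$. The normalization $\int k=1$ was not used. ∎

### 4.6 Proofs of Theorem 3 and Corollary 1

Theorem 2 applies, because $|u|^3k(u)\to0$ and $a_nh^2=O(1)$ imply (5). We claim that, as $(y,h)\to(\xi,0)$,

$$(k_h*f)(y)=f(y)+h^2\big(f''(\xi)\eta_k/2+o(1)\big). \tag{23}$$

On $|hu|\le\delta/2$, use Taylor's formula, A2 and dominated convergence, noting that $\int_{|u|>\delta/2h}(1+h|u|)|k(u)|\,du=o(h^2)$. The remaining part of the convolution is bounded by $h^{-1}\kappa(\delta/2h)$ and also by $\sup f\cdot\int_{|u|>\delta/2h}|k|$. By A4, one of these is $o(h^2)$. This proves (23).

Lemma 1 gives $a_n(F(\hat\xi)-p)=-U_n+O_P(h^s)$. Since $\hat\xi\Rightarrow\xi$, we also have

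$$f(\hat\xi)-f(\xi)=\big(f'(\xi)/f(\xi)+o_P(1)\big)\big(F(\hat\xi)-p\big).$$

Together with (23), these prove (7). The limits in (8) are equivalent because $H_n\Rightarrow f(\xi)$.

Now $U_n$ is a centered sum of $n$ copies of $\zeta_n=a_nY/n$. By (14), condition (9) implies $U_n\Rightarrow0$, and hence (8).

Conversely, suppose (8) holds and $f'(\xi)\ne0$. Then $U_n$ is tight, by (7). If $U$ is a subsequential limit, (6) gives

$$E[e^{izS_k}]\,E[e^{-izUf'(\xi)/f(\xi)}]=E[e^{izS_k}]\quad\text{for all }z.$$

The function (4) never vanishes, so $U=0$. Thus $U_n\Rightarrow0$.

We apply the degenerate convergence criterion (Petrov 1995, Chapters 3–4). It states that if $\zeta_n\Rightarrow0$, and the sum of $n$ independent copies of $\zeta_n$ minus a constant $c_n$ tends to zero in probability, then

$$n\operatorname{Var}[\zeta_nI(|\zeta_n|\le1)]\to0\quad\text{and}\quad nE[\zeta_nI(|\zeta_n|\le1)]-c_n\to0.$$

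Here $c_n=nE[\zeta_n]$, so $nE[\zeta_nI(\zeta_n>1)]\to0$. Since $n(E\zeta_n)^2\le a_n^2/n\le h\to0$, we also get $nE[\zeta_n^2I(\zeta_n\le1)]\to0$. The sum of these two expressions is $\Lambda_n$, which proves Theorem 3.

For the corollary, put $b_n=n/a_n$. Then $b_n^{r_\theta}$ is a constant multiple of $n$, and $1<r_\theta<2$. If (9) holds, then $nP(Y>b_n)\to0$. This gives the tail condition, because $b_{n+1}/b_n\to1$. The converse follows by dominated convergence in

$$E[\omega(Y/b)]=\int_0^\infty P(Y>bt)\,\omega'(t)\,dt.\qquad∎ \tag{24}$$

### 4.7 Proof of Theorem 4

(a) By (24), $E[\omega(Y/b)]=O(b^{-r})$, so (14) gives $\hat F_n(\xi)-p=O_P(n^{-(1-1/r)})$. For the stated bandwidth, $1/a_n=n^{-2s/(2+s)}$ and $2s/(2+s)=2(\alpha-1)/(3\alpha-1)$. Now apply (7).

(b) We use Le Cam's two-point method (Tsybakov 2009) at infinitely many sample sizes. The perturbations are rare large values, as in lower bounds for heavy-tailed means (Devroye et al. 2016).

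Let $n_m=2^m$ and $\pi_m=1/(2n_m)$ for $m\ge m_0$. Given numbers $t_m$, put $A=\sum\pi_m$ and $w=\sum\pi_mt_m$. In both constructions below, we take $m_0$ large enough that $w<\min(p,1-p)$. For a sequence of signs $e=(e_m)$, define a law of $(X,L)$ as follows.

- With probability $\pi_m$, set $L=t_m$ and draw $X$ from a density $\chi_{m,e_m}$.
- With probability $1-A$, draw $X$ from a density $\chi$ on $[-1,1]$, and set $L=\Theta(1-w)/(1-A)$. Here $\Theta=1$ if $\alpha=2$. Otherwise, $\Theta$ is an independent Pareto variable with index $\alpha$ and mean one.

Then (1) holds with $f=(1-w)\chi+\sum_m\pi_mt_m\chi_{m,e_m}$.

Flipping $e_m$ changes the law of $n_m$ observations by at most $n_m\pi_m=1/2$ in total variation. Suppose that every such flip changes $\lambda_p$ by at least $2d_m$. Then the probabilities of $\{|\lambda^\circ_{n_m}-\lambda_p|\ge d_m\}$ under the two laws sum to at least $1/2$. Averaging over independent fair signs and applying the reverse Fatou lemma, we obtain one sequence $e$ for which

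$$\limsup_mP(|\lambda^\circ_{n_m}-\lambda_p|\ge d_m)\ge1/4.$$

It remains to give the two constructions.

*Weights far from the quantile.* Take $t_m=n_m^{1/r}$ and $\chi(x)=(2+x)/4$, and let $\chi_{m,\pm}$ be uniform on $\pm[m,m+1]$. Since $\sum_{t_m>t}\pi_m\le t^{-r}$ and $\xi\in(-1,1)$, the law belongs to $\mathcal M(\alpha,r)$. With $w_-=\sum_{e_m=-1}\pi_mt_m$, solving $F(\xi)=p$ gives

$$f^2(\xi)=(1-w)^2/16+(1-w)(p-w_-)/2.$$

We may therefore take $d_m=c\pi_mt_m$, which is a constant multiple of $n_m^{-(1-1/r)}$. If $\alpha=2$, then $L$ is a function of $X$.

*Weights near the quantile.* Take $\chi=1/2$ on $[-1,1]$, and

$$h_m=n_m^{-s/(2+s)},\qquad t_m=m^{-2}(n_mh_m)^{1/\alpha}.$$

Let $\xi$ solve $(1-w)(1+\xi)/2+w/2=p$. Choose smooth symmetric densities $\chi_\pm$ supported in $[-1,1]$ with $\chi_+(0)\ne\chi_-(0)$, and put $\chi_{m,\pm}(x)=h_m^{-1}\chi_\pm((x-\xi)/h_m)$. By symmetry, $\xi$ is the $p$-quantile for every $e$. We have

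$$\pi_mt_m/h_m^3=m^{-2}/2,\qquad\pi_mt_m^\alpha/h_m=m^{-2\alpha}/2,\qquad\sum_m\pi_m/h_m<\infty.$$

The first identity makes $f$ twice continuously differentiable near $\xi$. The second shows that the added components contribute to $\int l^\alpha G_x(dl)$ a uniformly convergent series of continuous functions, and the third relation makes $g$ bounded. Hence A3 holds and $P(L>t)=O(t^{-\alpha})$, so the law belongs to $\mathcal M(\alpha,r)$. A flip changes $f(\xi)$ by a constant multiple of $\pi_mt_m/h_m$. So we may take $d_m=cm^{-2}n_m^{-2s/(2+s)}$.

Use the first construction if $\nu=1-1/r$, and the second otherwise. ∎

### 4.8 Proof of Theorem 5

Put $y_u=\hat\xi(p-hu)$, $\hat p=F(\hat\xi)$, and $O_u=\hat F_n(y_u)-(p-hu)$. By (19) and Lemma 3(i), $\hat F_n(\hat\xi+ht)=p+hf(\xi)t+o_P(h)$ uniformly on compact sets. Hence

$$(y_u-\hat\xi)/h=-u/f(\xi)+o_P(1)\quad\text{uniformly for }|u|\le1.$$

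The overshoot $O_u$ is at most a jump of $\Delta$ in this window, so $\sup_{|u|\le1}O_u=O_P(h/a_n)$. For each fixed $u$, (19) gives the sharper bound $O_u=O_P(1/n)=o_P(h/a_n)$. By the definition of $W_n$,

$$F(y_u)=\hat p-hu+O_u-O_0-(h/a_n)\,W_n((y_u-\hat\xi)/h).$$

Near $p$, the function $F^{-1}$ is Lipschitz, with almost-everywhere derivative $\lambda$, and $\lambda$ is continuous at $p$. Lemma 3(i) and (ii) thus give

$$y_u=F^{-1}(\hat p-hu)-\frac{h}{a_nf(\xi)}\big[W_n(-u/f(\xi))+R_n(u)\big],$$

where $\sup_{|u|\le1}|R_n(u)|=O_P(1)$ and $R_n(u)\Rightarrow0$ for each $u$. Truncating $|R_n|$ at a large constant and using Fubini's theorem and bounded convergence shows that $\int|R_n|\,|dk|\Rightarrow0$.

Put $k_*(u)=k(f(\xi)u)$. Integration by parts and (20) yield

$$\tilde\lambda_n=\int k(u)\lambda(\hat p-hu)\,du-\frac{Z_n(k_*)+o_P(1)}{a_nf(\xi)}.$$

Theorem 2 applies to the compactly supported function $k_*$. Since $\Psi$ is positively homogeneous of degree $\alpha$, the limit $S_{k_*}$ has the law of $f(\xi)^{-1/\alpha}S_k$. Consistency follows because $\hat p\Rightarrow p$.

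Under the additional hypotheses, $\lambda$ is twice continuously differentiable near $p$. Taylor's formula and Lemma 1 give

$$a_n(\tilde\lambda_n-\lambda_p)=\tfrac12\gamma\lambda''(p)\eta_k-Z_n(k_*)/f(\xi)-(\lambda'(p)+o_P(1))U_n+o_P(1).$$

Since $\lambda'(p)=-f'(\xi)/f^3(\xi)$, the argument of Section 4.6 completes the proof. ∎

## 5 CONCLUDING REMARKS

Under the assumptions above, the weights affect sparsity estimation in two separate ways. Their conditional law near the quantile determines the limit law and its scale. Their unconditional tail determines whether the quantile error is negligible at that scale, and (9) is the exact condition when $f'(\xi)\neq0$. Over the classes $\mathcal M(\alpha,r)$, no estimator improves the resulting exponent $\nu$.

We have kept $p$ and the sampling law fixed, and the bandwidth deterministic. When $f'(\xi)=0$, we prove only that (9) is sufficient. Assumption A3 excludes the degenerate case $L(\xi)=0$ of (3). The consistency assertion in Nakayama's Theorem 5 imposes no local condition on $L$, so Theorem 1 strengthens it only for models satisfying A3.
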